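\documentclass[twocolumn,pre,aps,floatfix,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rt}{\tilde{r}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\yc}{y_{\mathrm{crit}}}
\newcommand{\avg}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Short Proof of the $1/3$-Scaling Law for the Extensive BBP Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A strong signal of extensive rank splits the spectrum of a noisy rectangular matrix into two bulks.
For one degenerate signal in white noise, Forner, Maloney, and Rosenow found that the critical signal exceeds its Baik--Ben Arous--P\'ech\'e (BBP) value by an amount proportional to the cube root of the rank ratio.
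Their derivation uses replicas and two nested discriminants.
We give a short, self-contained proof that needs neither.
By completing a square, we express the entire phase boundary as the minimum of an elementary function of one variable.
The exponent $1/3$ and its prefactor then follow from the inequality of arithmetic and geometric means, with an error that is uniform in the aspect ratio.
\end{abstract}

\maketitle

\section{Introduction}

Large data matrices mix structure with noise, and their singular values are often the first means of telling the two apart.
Random matrix theory describes this situation by a $p\times q$ matrix $W=W_0+M$, with a fixed signal $W_0$ and independent noise entries $M_{ia}$.
Without a signal, the eigenvalues of $W^\top W$ fill the Marchenko--Pastur bulk~\cite{MP}.
A signal of finite rank creates outliers once it passes the Baik--Ben Arous--P\'ech\'e (BBP) threshold~\cite{BBP,BGN}.
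If instead the signal occupies a fixed fraction $\rt$ of all directions, the outliers form a bulk of their own, and the transition consists in the opening of a gap between two bulks.

Here we locate this transition for one degenerate singular value, at every rank ratio and aspect ratio.
The spectrum is governed by a rational function $\Phi$.
We observe that $\Phi'$ is a difference of two squares, and that in a suitable coordinate the condition for a gap becomes \emph{linear} in the squared signal.
The critical signal can then be read off.

The general theory of signal-plus-noise spectra is well developed.
Dozier and Silverstein proved the self-consistency equation~\cite{DS1} and described the support~\cite{DS2}, following the method of Silverstein and Choi~\cite{SC}.
We take the functions $\omega$ and $\Phi$, and the idea of detecting gaps through the real roots of $\Phi=x$, from Vallet, Loubaton, and Mestre~\cite{VLM}.
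General versions of our gap criterion and of our formula for the bulk weights appear there and in Refs.~\cite{LV,Capitaine}.
None of these results is assumed below, since the parts we need have brief direct proofs.

The splitting at extensive rank was studied by Landau, Mel, and Ganguli~\cite{LMG}, and the $1/3$-scaling law is due to Forner, Maloney, and Rosenow~\cite{FMR}.
Theirs is the only earlier derivation of the law that we know.
It obtains a quartic equation from replicas, takes its discriminant, takes the discriminant of the resulting quintic, and perturbs a triple root of a factor of degree nine.
Our argument differs in three respects.
First, a one-line identity replaces both eliminations, so that every step can be checked by hand.
Second, we prove that the gap is open exactly above the threshold, so that no physical root has to be selected and no replica assumption is made.
Third, we obtain a formula for the whole phase boundary, which for rectangular matrices was traced numerically in Ref.~\cite{FMR}.

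\section{Model}

Let $W=W_0+M$ be a real $p\times q$ matrix whose noise entries are independent centered Gaussians of variance $\sigma^2/p$.
The signal $W_0$ has $r$ singular values equal to $\vartheta>0$, and the others vanish.
We take $q\to\infty$ with $p/q\to\cA\in[1,\infty)$ and $r/q\to\rt\in(0,1)$.
Dividing $W$ by $\sigma$, we work with unit noise and the parameters
\begin{equation}
c:=1/\cA , \qquad y:=\vartheta^2/\sigma^2 .
\end{equation}

Let $\mu$ be the limit of the average eigenvalue distribution of $W^\top W$, and let $S\subset[0,\infty)$ be its support.
The Green functions of the data and of the signal are
\begin{equation}
G(z):=\int\frac{\diff\mu(t)}{z-t} , \qquad
g(w):=\frac{1-\rt}{w}+\frac{\rt}{w-y} .
\end{equation}
We also use the combinations
\begin{equation}\label{eq:b-omega}
b:=1-cG , \qquad \omega:=b\,(zb-1+c) .
\end{equation}
Like $G$, they are analytic on $\C\setminus S$ and real at real points.
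As $\Im z\to\infty$ along a vertical line, $zG$, $b$, and $\omega/z$ all tend to $1$.

\section{Spectral Splitting for White Noise}\label{sec:split}

The phase boundary is determined by the function
\begin{equation}\label{eq:Y}
Y(s):=c\rt(1+s)^2+\Bigl(1+\frac1s\Bigr)\sqrt{(c+k)(1+k)} ,
\end{equation}
where $s>0$ and $k:=c\rt(s^2-1)>-c$.
It diverges as $s\to0$ and as $s\to\infty$, so it attains its minimum.

\begin{theorem}
(i) The limit $\mu$ exists, and
\begin{equation}\label{eq:sc}
G=b\,g(\omega) .
\end{equation}
(ii) The critical signal is
\begin{equation}\label{eq:ycrit}
\frac{\vartheta^2_{\mathrm{crit}}}{\sigma^2}=\yc:=\min_{s>0}Y(s) .
\end{equation}
For $y\le\yc$ the support is one interval.
For $y>\yc$ it consists of two disjoint intervals, the lower of weight $1-\rt$ and the upper of weight $\rt$.

\noindent(iii) As $\rt\to0$, uniformly in $\cA\ge1$,
\begin{equation}\label{eq:law}
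\frac{\vartheta^2_{\mathrm{crit}}}{\sigma^2}-\frac{1}{\sqrt{\cA}}
=\frac32\,\frac{(1+\sqrt{\cA})^{2/3}}{\cA^{5/6}}\,\rt^{1/3}+\cO(\rt^{2/3}) .
\end{equation}
\end{theorem}

After cancelling a factor $b$ and clearing denominators, Eq.~\eqref{eq:sc} is the quartic equation (11) of Ref.~\cite{FMR}, while Eq.~\eqref{eq:law} is the scaling law (17) of that paper.
Part (i) follows from a standard Gaussian integration by parts, given in full in Appendix~\ref{app:sc}.
We prove (ii) here and (iii) in Sec.~\ref{sec:low}.

\paragraph{Completing the square.}
Define
\begin{equation}\label{eq:Phi}
u(w):=w+\frac{c\rt y}{w-y} , \quad
\Phi(w):=\frac{(u+c)(u+1)}{w} .
\end{equation}
Then $1+cg(w)=(u+c)/w$.
Since $b+cG=1$, Eqs.~\eqref{eq:sc} and~\eqref{eq:b-omega} give, in turn,
\begin{equation}\label{eq:inverse}
\omega=b\,[u(\omega)+c] , \quad zb=u(\omega)+1 , \quad \Phi(\omega)=z
\end{equation}
on $\C\setminus S$.
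In particular, $\omega$ avoids the poles $0$ and $y$ of $\Phi$.
Multiplied by $w(w-y)^2$, the equation $\Phi(w)=z$ is a monic quartic in $w$.

Put $v:=wu'(w)$. The key identity is
\begin{align}\label{eq:square}
w^2\Phi'(w)&=v(2u+1+c)-(u+c)(u+1) \nonumber\\
&=v^2-(u-v+c)(u-v+1) .
\end{align}
We parametrize $0<w<y$ by $w=ys/(1+s)$ with $s>0$.
Then $u=w-c\rt(1+s)$ and $v=w-c\rt s(1+s)$, so that
\begin{equation}\label{eq:v}
u-v=k , \qquad v=\frac{s}{1+s}\bigl[y-c\rt(1+s)^2\bigr] .
\end{equation}
The signal $y$ has dropped out of $u-v$.
By Eq.~\eqref{eq:square}, $u'$ and $\Phi'$ are both positive exactly when $v>\sqrt{(c+k)(1+k)}$.
Hence, for $0<w<y$,
\begin{equation}\label{eq:criterion}
u'(w)>0 \ \text{ and } \ \Phi'(w)>0 \quad\iff\quad y>Y(s) .
\end{equation}
Moreover, for positive $w\neq y$,
\begin{equation}\label{eq:positive}
u'(w)>0 \quad\Longrightarrow\quad u(w)+c>0 ,
\end{equation}
because $u+c=v+(k+c)$ for $w<y$, and $u>0$ for $w>y$.
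It remains to identify Eq.~\eqref{eq:criterion} as the condition for a gap.

\paragraph{Points outside the spectrum.}
If $\Im z>0$, then $\omega(z)$ is not real, since $\Phi(\omega)=z$.
Continuity and $\omega/z\to1$ therefore give $\Im\omega>0$ in the whole upper half-plane.
At a point $x>0$ outside $S$, this implies $\omega'(x)\ge0$.
Differentiating Eq.~\eqref{eq:inverse} there gives $\Phi'(\omega)\,\omega'=1$ and
\begin{equation}
u'(\omega)\,\omega'=(zb)'=1+c\int\frac{t\,\diff\mu(t)}{(x-t)^2}>0 .
\end{equation}
We conclude that at $x$
\begin{equation}\label{eq:signs}
u'(\omega)>0 , \qquad \Phi'(\omega)>0 , \qquad b>0 .
\end{equation}
For the last inequality, suppose $b\le0$.
Equation~\eqref{eq:inverse} then gives $u+c\le u+1\le0$ and hence $\omega>0$, contradicting Eq.~\eqref{eq:positive}.

Next we find the weight above $x$.
Using $g(\omega)=G/b$ and Eq.~\eqref{eq:b-omega}, direct differentiation shows that
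\begin{equation}\label{eq:primitive}
G=g(\omega)\,\omega'+\bigl[(\cA-1)\ln b+czG^2+(1-c)G\bigr]' .
\end{equation}
We integrate from $x+\ii\infty$ down to $x$ and take imaginary parts.
The bracket contributes nothing: $b$ moves through the upper half-plane from $1$ to $b(x)>0$, and the other terms are real at both ends.
For real $t$, the arguments of $z-t$ and $\omega-t$ start at $\pi/2$, and end at $\pi$ or $0$ according to whether the final value is negative or positive.
Therefore
\begin{equation}\label{eq:weight}
\mu\bigl((x,\infty)\bigr)=
\begin{cases}
1 , & \omega(x)<0 ,\\
\rt , & 0<\omega(x)<y ,\\
0 , & \omega(x)>y .
\end{cases}
\end{equation}

\paragraph{A gap requires $y>\yc$.}
Suppose that $x\notin S$ has positive weight on both sides.
By Eq.~\eqref{eq:weight}, we have $0<\omega(x)<y$, and the weight above $x$ is $\rt$.
Equations~\eqref{eq:signs} and~\eqref{eq:criterion} then give $y>\yc$.
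Distinct gaps would have distinct weights above them, so there is at most one.

\paragraph{A gap exists for $y>\yc$.}
Choose $s$ with $y>Y(s)$, let $w$ be the corresponding point, and put $x:=\Phi(w)$.
By Eqs.~\eqref{eq:criterion} and~\eqref{eq:positive}, $\Phi'(w)>0$ and $u(w)>-c$, so $x>0$.
Now follow $\Phi$ across $(0,y)$.
It starts at $+\infty$, because $u(0)=-c\rt>-c$.
It crosses the level $x$ upward at $w$.
It later vanishes, because $u$ passes through $-c$ on its way to $-\infty$, and it ends at $+\infty$.
Thus $\Phi-x$ takes the successive signs $+,-,+,-,+$, and the same holds for all levels $x'$ near $x$.

All four roots of $\Phi=x'$ therefore lie in $(0,y)$.
By continuity of the roots and $zb=u(\omega)+1$, we get $\Im G(x'+\ii\eta)\to0$ as $\eta\downarrow0$, uniformly for $x'$ near $x$.
Stieltjes inversion gives $x\notin S$.
Since $\omega(x)$ is one of the four roots, Eq.~\eqref{eq:weight} places weight $\rt$ above $x$ and $1-\rt$ below it.
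This proves (ii).

\section{Small Rank Ratios}\label{sec:low}

Let $\epsilon:=\rt^{1/3}\le1/2$.
All implied constants in this section are independent of $c\in(0,1]$.
From $c+k\ge c(1-\rt)(1+\rt s^2)$ and $1+k\ge1-\rt$ we have
\begin{equation}
\frac{Y(s)}{\sqrt c}\ge(1-\rt)\sqrt{1+\frac2s+\rt s^2} .
\end{equation}
The trial point $s=1/\epsilon$ gives $Y/\sqrt c=1+\cO(\epsilon)$, so every minimizer satisfies $1/s+\rt s^2=\cO(\epsilon)$.
In this range $\rt s=\cO(\epsilon^2)$, and expanding Eq.~\eqref{eq:Y} to first order yields
\begin{equation}
\frac{Y(s)}{\sqrt c}=1+\frac1s+\frac{(1+\sqrt c)^2}{2}\,\rt s^2+\cO(\epsilon^2) .
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\frac1{2s}+\frac1{2s}+\frac{(1+\sqrt c)^2}{2}\,\rt s^2\ge\frac32(1+\sqrt c)^{2/3}\epsilon .
\end{equation}
Equality holds at $1/s=(1+\sqrt c)^{2/3}\epsilon$, which lies in the same range.
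Hence
\begin{equation}
\yc=\sqrt c\,\Bigl[1+\frac32(1+\sqrt c)^{2/3}\,\rt^{1/3}+\cO(\rt^{2/3})\Bigr] .
\end{equation}
With $c=1/\cA$ this gives Eq.~\eqref{eq:law} and completes the proof. \qed

\section{Discussion}

We have reduced the extensive BBP transition to the minimization of one explicit function.
The exponent $1/3$ expresses the competition between the terms $1/s$ and $\rt s^2$ in Eq.~\eqref{eq:amgm}.
The aspect ratio enters only through a coefficient, which explains why the exponent does not depend on it.

Equation~\eqref{eq:ycrit} is equally convenient away from small $\rt$.
For $\cA=2$ and $\rt=0.2$ it gives $\yc\approx1.81$, close to the value $1.82$ used to illustrate the splitting in Fig.~1 of Ref.~\cite{FMR}.
Appendices~\ref{app:density} and~\ref{app:full}, which the proof of the theorem does not use, collect further consequences: the exact density, its limit at large signal, the square case, and a second $1/3$-law at full rank.

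\begin{thebibliography}{99}

\bibitem{MP} V.~A. Mar\v{c}enko and L.~A. Pastur, Distribution of eigenvalues for some sets of random matrices, Math. USSR-Sb. \textbf{1}, 457 (1967).

\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. \textbf{33}, 1643 (2005).

\bibitem{BGN} F.~Benaych-Georges and R.~R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, J. Multivariate Anal. \textbf{111}, 120 (2012).

\bibitem{DS1} R.~B. Dozier and J.~W. Silverstein, On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, J. Multivariate Anal. \textbf{98}, 678 (2007).

\bibitem{DS2} R.~B. Dozier and J.~W. Silverstein, Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices, J. Multivariate Anal. \textbf{98}, 1099 (2007).

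\bibitem{SC} J.~W. Silverstein and S.~I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, J. Multivariate Anal. \textbf{54}, 295 (1995).

\bibitem{VLM} P.~Vallet, P.~Loubaton, and X.~Mestre, Improved subspace estimation for multivariate observations of high dimension: The deterministic signals case, IEEE Trans. Inf. Theory \textbf{58}, 1043 (2012), arXiv:1002.3234.

\bibitem{LV} P.~Loubaton and P.~Vallet, Almost sure localization of the eigenvalues in a Gaussian information plus noise model. Application to the spiked models, Electron. J. Probab. \textbf{16}, 1934 (2011), arXiv:1009.5807.

\bibitem{Capitaine} M.~Capitaine, Exact separation phenomenon for the eigenvalues of large information-plus-noise type matrices. Application to spiked models (2013), arXiv:1301.3940, Theorem~1.3.

\bibitem{LMG} I.~D. Landau, G.~C. Mel, and S.~Ganguli, Singular vectors of sums of rectangular random matrices and optimal estimation of high-rank signals: The extensive spike model, Phys. Rev. E \textbf{108}, 054129 (2023).

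\bibitem{FMR} N.~Forner, A.~Maloney, and B.~Rosenow, BBP phase transition for an extensive number of outliers (2025), arXiv:2511.18501.

\bibitem{Pastur} L.~A. Pastur, A simple approach to the global regime of Gaussian ensembles of random matrices, Ukrainian Math. J. \textbf{57}, 936 (2005).

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, Ann. of Math. \textbf{162}, 711 (2005).

\end{thebibliography}

\appendix

\section{Details on the Self-Consistency Equation}\label{app:sc}

We follow the Gaussian method of Refs.~\cite{Pastur,HT}.
For a bounded smooth function $f(M)$ with bounded gradient, integration by parts and the Poincar\'e inequality state that
\begin{equation}\label{eq:gauss}
\avg{M_{ia}f}=\frac1p\Bigl\langle\frac{\partial f}{\partial M_{ia}}\Bigr\rangle , \quad
\Var f\le\frac1p\avg{|\nabla f|^2} .
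\end{equation}
Fix $z$ in the upper half-plane and write $z=\zeta^2$ with $\eta:=\Im\zeta>0$.
Until we pass to the limit, $c$, $\rt$, $G$, $b$, and $\omega$ denote their finite-size versions, with $G=\avg{q^{-1}\Tr(z-W^\top W)^{-1}}$.
Set
\begin{equation}
H_0:=\begin{pmatrix}0&W_0\\W_0^\top&0\end{pmatrix} , \qquad
X:=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix} .
\end{equation}
The resolvent $R:=(\zeta-H_0-X)^{-1}$ is symmetric, has norm at most $1/\eta$, and has diagonal blocks $R_1=\zeta(z-WW^\top)^{-1}$ and $R_2=\zeta(z-W^\top W)^{-1}$.

Let $i$ index the first block and $a$ the second.
Since $\partial R/\partial M_{ia}=R(e_ie_a^\top+e_ae_i^\top)R$, integration by parts gives
\begin{equation}\label{eq:ibp}
\avg{XR}=\avg{DR}+p^{-1}\avg{R^{\mathrm{off}}R} ,
\end{equation}
where $R^{\mathrm{off}}:=R-\diag(R_1,R_2)$ and
\begin{equation}
D:=p^{-1}\diag\bigl((\Tr R_2)\,I_p,\ (\Tr R_1)\,I_q\bigr) .
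\end{equation}
The last term of Eq.~\eqref{eq:ibp} is $\cO(1/p)$ in operator norm.
By the Cauchy--Schwarz inequality, the gradient of $p^{-1}\Tr R_j$ has length $\cO(p^{-1}\sqrt{p+q}\,\eta^{-2})$, so its variance is $\cO(p^{-2})$.
We may therefore replace $D$ by $\avg D$ at a cost $\cO(1/p)$, and averaging $(\zeta-H_0-X)R=I$ gives
\begin{equation}
(\zeta-\avg D-H_0)\avg R=I+\cO(1/p) .
\end{equation}
Since $\Im\avg D\le0$, the first factor has an inverse of norm at most $1/\eta$.
This inverse equals $\avg R+\cO(1/p)$.

The matrices $WW^\top$ and $W^\top W$ have the same nonzero eigenvalues, so
\begin{equation}
\zeta-\avg D=\diag\Bigl(\zeta b\,I_p,\ \frac{zb-1+c}{\zeta}\,I_q\Bigr) .
\end{equation}
By the Schur complement formula, the lower block of the inverse is $\zeta b\,(\omega-W_0^\top W_0)^{-1}$.
Taking its trace, we find for any signal matrix
\begin{equation}\label{eq:finite}
G=\frac bq\Tr\frac{1}{\omega-W_0^\top W_0}+\cO(1/p) .
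\end{equation}
The norm bound and $|\zeta b|\ge\eta$ also keep $\omega$ at distance at least $\eta^2$ from the signal eigenvalues $0$ and $y$.

The average eigenvalue distributions have bounded first moment $1+\rt y$, so they are tight.
By Eq.~\eqref{eq:finite}, each limit point obeys Eq.~\eqref{eq:sc} in the upper half-plane, and by continuation everywhere off its support.
It thus obeys Eq.~\eqref{eq:inverse}.
Since $\Phi$ has a simple pole at infinity, it is injective there.
This fixes $\omega$, and with it $b$ and $G$, far up the imaginary axis.
All limit points therefore coincide, which proves (i).

\section{Details on the Density and Large Signals}\label{app:density}

\paragraph{Exact density.}
As a root of a monic quartic, $\omega$ is bounded for bounded $z$.
The relation $zb\,(zb-1+c)=z\omega$ then bounds $G$ near every $x>0$.
It also excludes an atom at the origin, whose mass $m$ would satisfy $cm(cm+1-c)=0$.
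So $\mu$ has a density, and Eq.~\eqref{eq:inverse} gives
\begin{equation}\label{eq:density}
P(x)=\frac{\Im u(w)}{\pi cx} , \qquad w=\omega(x+\ii0^+) .
\end{equation}
The limit $w$ exists by continuity of the roots.
If all roots of $\Phi=x$ are real, then $P(x)=0$.
Otherwise $w$ is the unique root in the upper half-plane, as we now show.

On $(0,y)$, the function $\Phi$ runs from $+\infty$ through zero back to $+\infty$, and $u$ is concave.
Hence $\Phi=x$ always has two distinct roots there, one with $\Phi'\le0$ and one with $u<-c$.
If the other two are not real, these two are simple.
Were $w$ one of them, the inverse function theorem would continue $\omega$ and $G$ through $x$ with real values, so that $x\notin S$.
This contradicts Eqs.~\eqref{eq:signs} and~\eqref{eq:positive}.

\paragraph{Large signals.}
Put $w=y+\sqrt y\,d$.
Then $u=y+\sqrt y\,(d+c\rt/d)$, and $(\Phi-y)/\sqrt y\to d+2c\rt/d$ as $y\to\infty$, locally uniformly in $d\ne0$.
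At $x=y+\sqrt y\,\xi$ with $\xi^2<8c\rt$, Hurwitz's theorem shows that the root in the upper half-plane has $2d\to\xi+\ii\sqrt{8c\rt-\xi^2}$.
Thus
\begin{equation}
\sqrt y\,P(y+\sqrt y\,\xi)\to\frac{\sqrt{8c\rt-\xi^2}}{4\pi c} .
\end{equation}
This semicircle of weight $\rt$ is the leading order of the approximation (21) in Ref.~\cite{FMR}.

\section{Details on Square Matrices and the Full-Rank Limit}\label{app:full}

Write $\delta:=1-\rt$.

\paragraph{Square matrices.}
For $c=1$ the square root in Eq.~\eqref{eq:Y} disappears, and
\begin{equation}
Y(s)=1+\frac{\delta}{s}+3\rt s+2\rt s^2 .
\end{equation}
At $y=\yc$ the cubic $s\,[Y(s)-y]$ has a double root, which gives
\begin{equation}
8(y-1)^3+9\rt\,(1-14y+y^2)+108\,\rt^2y=0 .
\end{equation}
This is the equation found in Appendix~C of Ref.~\cite{FMR}.
The choice $s=\sqrt\delta$ shows that $\yc\to1$ as $\delta\to0$.

\paragraph{Full rank.}
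Fix $c<1$ and put $a:=\sqrt{c(1-c)}$.
Since $c+k=c(\delta+\rt s^2)$ and $1+k\ge1-c$,
\begin{equation}
Y(s)\ge\rt\,(1+s)\Bigl(c+a\sqrt{1+\delta/s^2}\Bigr) .
\end{equation}
The trial point $s=\delta^{1/3}$ gives $Y=c+a+\cO(\delta^{1/3})$, so every minimizer satisfies $s+\delta/s^2=\cO(\delta^{1/3})$.
In this range
\begin{equation}
Y(s)=c+a+(2c+a)s+\frac{a\delta}{2s^2}+\cO(\delta^{2/3}) .
\end{equation}
Minimizing as in Sec.~\ref{sec:low}, we obtain
\begin{equation}
\yc=c+a+\frac32\bigl[a(2c+a)^2\delta\bigr]^{1/3}+\cO(\delta^{2/3}) .
\end{equation}
The limit $c+a=(1+\sqrt{\cA-1})/\cA$ is the ``analog BBP'' threshold of Ref.~\cite{FMR}.
The correction accounts for the steep slope of the phase boundary observed there near full rank.

\end{document}
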